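# Unit-Root Collapse of the Likelihood in Shape-Constrained Spline Regression with Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone or convex fit cannot follow the oscillations of a stationary series, so shape constraints might be expected to keep trend and correlation apart however many knots are used. This article asks whether they do so when both are estimated by maximizing the exact Gaussian likelihood. The setting is a bounded trend, Gaussian AR($p$) errors with $p$ fixed, and an unpenalized spline cone that approximates the trend well enough. A threshold is derived. On one side of it the autoregressive coefficients are estimated efficiently. On the other side the likelihood prefers a unit root, together with a fitted trend whose range is at least of order $n$. For monotone quadratic and convex cubic splines with at least four observations per knot interval, efficiency holds at all stationary parameters if and only if the number of knots is $o(n)$. The exception is the convex fit with AR(1) errors, which is always efficient. For unsmoothed isotonic regression with AR(1) errors, the estimated autocorrelation $\hat\phi_1$ is efficient if the true autocorrelation is negative, and $n^2(1-\hat\phi_1)\to2\pi$ in probability if it is positive. For independent errors each outcome has limiting probability $1/2$. For $p\ge2$ and $n\ge17$, the unsmoothed likelihood is unbounded for every data set. Requiring the range of the fit to be no larger than that of the data restores efficiency, with no upper limit on the number of knots.

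## 1 Literature Review

With independent errors, a shape constraint can take the place of a smoothing parameter. Meyer and Woodroofe (2000) show that the maximum likelihood estimator of the error variance in monotone regression is asymptotically normal, although the mean has $n$ coordinates. Huang (2002) obtains root-$n$ normality for the slope in a partly linear model with a monotone component. The incidental parameter problem of Neyman and Scott (1948) does not arise in these models.

For dependent errors, Anevski and Hössjer (2006) and Zhao and Woodroofe (2012) derive limit laws for the ordinary least squares isotonic estimator. Autoregressive coefficients can be estimated from the residuals of a smoother (Truong, 1991; Shao and Yang, 2011) or from differences (Hall and Van Keilegom, 2003). Shao and Yang (2017) prove oracle efficiency of maximum likelihood applied to B-spline residuals, for a suitably chosen number of knots. None of these procedures refits the trend under the estimated correlation. Joint maximization of the exact likelihood is standard when the trend is parametric (Beach and MacKinnon, 1978).

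Wang, Meyer and Opsomer (2013) combine shape-constrained splines with AR($p$) errors. They alternate a constrained generalized least squares fit with a Yule–Walker step, and they report that the constraint makes both estimates insensitive to the number of knots. Their theory takes as given a working correlation matrix whose eigenvalues stay away from zero and infinity. This leaves a basic question about their model. Does the shape constraint enable the likelihood itself to separate the trend from the correlation? We have not found this question treated in the literature.

The answer depends on what happens at a unit root. There the AR(1) criterion compares the increments of the data with those of the trend. The monotone cone then becomes an orthant, and the fit absorbs every positive increment of the noise. At a double unit root, linear functions cost nothing. Every sequence becomes monotone after a steep linear function is added, so the constraint disappears. We show that these effects determine when the likelihood fails, apart from a critical boundary case.

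Section 2 describes the model. Section 3 proves the general threshold (Theorem 1), applies it to splines (Corollary 1) and to unsmoothed regression (Theorems 2 and 3), and gives a remedy that needs no tuning (Theorem 4). Section 4 discusses the scope of the results.

## 2 Model Setup and Estimators

Suppose that
$$y_t=f_t+\varepsilon_t,\qquad f_t=f(t/n),\qquad t=1,\dots,n .$$
Let $B$ be the backshift operator and $\Delta=1-B$. Let $\Phi$ be the set of real polynomials
$$\phi(z)=1-\phi_1z-\dots-\phi_pz^p=\prod_{j=1}^p(1-\lambda_jz),\qquad |\lambda_j|<1,$$
and let $\bar\Phi$ be its closure. We call the $\lambda_j$ the roots of $\phi$. The order $p\ge1$ is fixed and $n\ge2p$. The errors are stationary and satisfy $\theta(B)\varepsilon_t=e_t$, where $\theta\in\Phi$ and the $e_t$ are independent $N(0,\sigma^2)$.

Let $V_\phi$ be the covariance matrix of $n$ consecutive values of the autoregression $\phi$ with unit innovation variance, and put $Q_\phi(r)=r'V_\phi^{-1}r$. After the variance is profiled out, minus twice the log likelihood is, up to a constant,
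$$L(\phi,\mu)=n\log\{Q_\phi(y-\mu)/n\}+\log\det V_\phi .$$
The maximum likelihood estimator (MLE) $(\hat\phi,\hat\mu)$ minimizes $L$ over $\Phi\times\mathcal C_n$, where $\mathcal C_n\subset\mathbb R^n$ is a cone of monotone or convex trends. Put $\hat\sigma^2=Q_{\hat\phi}(y-\hat\mu)/n$, and let $\mathcal S_n$ be the linear span of $\mathcal C_n$.

The norm $\|\cdot\|$ is Euclidean and is not divided by $n$. We write $\mathrm{TV}(x)=\sum|\Delta x_t|$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may change from line to line. An estimator is called *efficient* if it exists w.h.p. and
$$\sqrt n(\hat\phi-\theta)\Rightarrow N(0,\sigma^2\Gamma^{-1}),\qquad \hat\sigma^2\to_p\sigma^2,\qquad\|\hat\mu-f\|^2=o_p(\sqrt n),$$
where $\Gamma$ is the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_p)$. This is the limit law available when the errors are observed.

Two representations of $Q_\phi$ will be used. With $\phi_0=-1$, the first is the classical formula (Box and Jenkins, 1976, appendix to Chapter 7)
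$$Q_\phi(r)=\sum_{i,j=0}^p\phi_i\phi_jD_{ij}(r,r),\qquad D_{ij}(a,b)=\sum_{t=1}^{n-i-j}a_{t+i}b_{t+j}.\tag{1}$$
It defines $Q_\phi$ on all of $\bar\Phi$. The second is
$$Q_\phi(r)=\inf\{\|\phi(B)x\|^2:\ x\in\ell^2(\mathbb Z),\ x_t=r_t\text{ for }1\le t\le n\}.\tag{2}$$
On $\Phi$, this says that the inverse of a compression of a positive operator is a Schur complement of its inverse. To extend (2) to $\bar\Phi$, apply it to $\phi(\rho z)$ and let $\rho\uparrow1$. The infimum is upper semicontinuous in $\phi$, and the opposite inequality follows from
$$|1-\rho\zeta|^2-\rho|1-\zeta|^2=(1-\rho)(1-\rho|\zeta|^2)\ge0,\qquad|\zeta|\le1,\ 0\le\rho\le1.\tag{3}$$

The following properties hold on $\bar\Phi$.

**(P1)** $Q_\phi(r)\le4^p\|r\|^2$ and $|Q_\phi(r)-Q_\chi(r)|\le C|\phi-\chi|\,\|r\|^2$.

**(P2)** If a real polynomial $w$ of degree at most $M$ satisfies $|w|^2\le C|\phi|^2$ on the unit circle, then $\sum_{t>M}\{w(B)r_t\}^2$ and $\sum_{t\le n-M}\{w(B^{-1})r_t\}^2$ are both at most $CQ_\phi(r)$.

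**(P3)** $Q_{(1-z)\psi}(r)=Q_\psi(\Delta r)$, and $Q_{(1-\lambda z)\psi}(r)\ge\lambda Q_\psi(\Delta r)$ for $0\le\lambda\le1$.

**(P4)** If $1-2z\cos\omega+z^2$ divides $\phi$, then $Q_\phi$ vanishes on $\sin\omega t$ and on $\cos\omega t$.

**(P5)** On $\Phi$, $\log\det V_\phi$ is nonnegative, smooth and free of $n$. If $\phi$ has degree $q$ and all $|\lambda_j|\le\rho<1$, it is at most $2q^2\log\{1/(1-\rho)\}$.

Properties (P1) and (P2) follow from (1), (2) and Parseval's identity. For (P3), differences of an extension of $r$ extend $\Delta r$. Conversely, a finitely supported extension of $\Delta r$ becomes the difference of an extension of $r$ after adding, on each side, a block of length $N$ and height $O(1/N)$. The extra cost vanishes as $N\to\infty$. The inequality in (P3) then follows from (3). For (P4), multiply the sinusoid by a slowly varying taper. For (P5), the determinant is the product of the one-step prediction variances. These equal one after the first $q$ steps, and they always lie between $1$ and $(1-\rho)^{-2q}$.

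Finally, put $G(\phi)=E\{\phi(B)\varepsilon_t\}^2$. By (1), $Q_\phi(\varepsilon)/n\to_pG(\phi)$ uniformly on $\bar\Phi$. The function $G$ is continuous and has the unique minimum $G(\theta)=\sigma^2$.

## 3 Large Sample Theory

### 3.1 Conditions and Preliminary Bounds

The first condition describes the trend and the cone. It places no upper limit on the number of knots.

**Condition 1.** *The function $f$ is bounded, and is nondecreasing (the monotone case) or convex (the convex case). The set $\mathcal C_n$ is a polyhedral cone of sequences of the same shape, and it contains all constant sequences. Some nonrandom $\mu^*\in\mathcal C_n$ satisfies $\max_t|\mu^*_t|=O(1)$ and $\|\mu^*-f\|^2=o(\sqrt n)$.*

The second condition is used only to prove failure when $p\ge2$. Let $u_t=t$ in the monotone case and $u_t=t^2$ in the convex case.

**Condition 2.** *The space $\mathcal S_n$ contains the linear sequences. There is a constant $a>0$ such that, for large $n$, $s+Ku\in\mathcal C_n$ whenever $s\in\mathcal S_n$ and $K\ge n^a\|s\|$.*

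For a bounded trend of the assumed shape, both conditions hold for the unsmoothed cones of all nondecreasing or all convex sequences. Splines are treated in Section 3.3.

The first lemma shows that the constraint keeps its force unless a root is near $+1$, even if other roots lie on the unit circle. The device of passing to a multiple of a polynomial with nonnegative coefficients goes back to Poincaré (1883).

**Lemma 1.** *For $0<\eta\le1$ there are $C$ and $n_0$ such that $\|x\|^2\le CQ_\phi(x)$ whenever $n\ge n_0$, all roots of $\phi\in\bar\Phi$ satisfy $|\lambda_j-1|\ge\eta$, and $x$ is nonnegative, monotone or convex.*

*Proof.* Consider a root $\lambda$. If $\lambda=0$ or $|\arg\lambda|\le\eta/2$, then $|\lambda|\le1-\eta/2$, and we put $w_\lambda=1$. Otherwise let $m\le1+\pi/\eta$ be the least integer with $m|\arg\lambda|\ge\pi/2$. Then $\operatorname{Re}\lambda^m\le0$, so
$$w_\lambda(z)=(1-\lambda^mz^m)(1-\bar\lambda^mz^m)$$
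has nonnegative coefficients, and $|w_\lambda(z)|\le2m|1-\lambda z|$ on the unit circle.

The product $w=\prod_jw_{\lambda_j}$ therefore has bounded nonnegative coefficients, constant term one, and degree at most some $M=M(\eta,p)\ge1$. It also satisfies $|w|\le C|\phi|$ on the circle. By (P2),
$$\sum_{t>M}\{w(B)x_t\}^2+\sum_{t\le n-M}\{w(B^{-1})x_t\}^2\le CQ_\phi(x).\tag{4}$$

Split $\{1,\dots,n\}$ into at most three intervals on each of which $x$ does not change sign. Call an interval long if it has at least $2M$ points. If $t$ lies in a long interval, so does one of the windows $[t-M,t]$ and $[t,t+M]$. Hence $|x_t|$ is at most $|w(B)x_t|$ or $|w(B^{-1})x_t|$, and (4) controls the sum of $x_t^2$ over the long intervals.

For $n\ge6M$ some interval is long, and fewer than $4M$ points lie in short ones. Bound these points one at a time, moving outward from a long interval. To its right use $x_t=w(B)x_t-\sum_{j\ge1}w_jx_{t-j}$, and to its left use the reversed identity. Each of them satisfies $x_t^2\le CQ_\phi(x)$. ∎

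The next lemma uses a standard argument from isotonic regression.

**Lemma 2.** *Let $\xi$ be $\varepsilon$ or $\Delta\varepsilon$, and let $b$ be nonrandom with $\mathrm{TV}(b)=O(1)$. Uniformly over all monotone or convex $x$ and all $i,j\le p$,*
$$|D_{ij}(\xi,x-b)|\le O_p(n^{1/6}\log n)\,(\|x-b\|+n^{1/6}).$$

*Proof.* Let $R=\max_I|I|^{-1/2}|\sum_{t\in I}\xi_t|$, where the maximum is over intervals. Gaussian tail bounds give $R=O_p(\sqrt{\log n})$. Choose a nonrandom step sequence $\bar b$ with $O(n^{1/3})$ pieces and $\max_t|b_t-\bar b_t|\le n^{-1/3}$. Then $\|b-\bar b\|\le n^{1/6}$ and $D_{ij}(\xi,b-\bar b)=O_p(n^{1/6})$.

The range of summation splits into $O(n^{1/3})$ intervals on which $h=x-\bar b$ has constant sign and $|h|$ is monotone. On one such interval let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the values of $|h|$. Summation by parts bounds its contribution by
$$R\sum_lh_{(l)}(\sqrt l-\sqrt{l-1})\le R(1+\log n)^{1/2}\Big(\sum_lh_{(l)}^2\Big)^{1/2}.$$
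Sum over the intervals by the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Under Condition 1, for every $\eta>0$ there is $c>0$ such that, w.h.p., $Q_\phi(y-\mu)\ge n\{G(\phi)-\eta\}$ for all $\phi\in\bar\Phi$ and all $\mu\in\mathbb R^n$ with $\mathrm{TV}(\mu)\le cn$.*

*Proof.* On $t>p$ put $\xi=\phi(B)\varepsilon$ and $h=\phi(B)(\mu-f)$. Then $Q_\phi(y-\mu)\ge\|\xi-h\|^2$ and $\mathrm{TV}(h)\le2^p\{cn+O(1)\}$. Also $\|\xi\|^2/n\to_pG(\phi)$ uniformly. If $\|h\|>2\|\xi\|$, then $\|\xi-h\|\ge\|\xi\|$ and we are done. So assume $\|h\|\le C\sqrt n$.

Let $P$ average over consecutive blocks of length $M$, and put $\xi^T_t=\xi_t1\{|\xi_t|>T\}$. Since $\sum_t|h_t-(Ph)_t|\le M\,\mathrm{TV}(h)$,
$$\langle\xi,h\rangle\le(\|P\xi\|+\|\xi^T\|)\|h\|+TM\,\mathrm{TV}(h).$$
The vector $\xi$ is a combination of $p+1$ shifts of $\varepsilon$ with bounded coefficients. The ergodic theorem therefore shows, w.h.p. and uniformly in $\phi$, that $\|P\xi\|^2\le Cn/M$ and $\|\xi^T\|^2\le\kappa(T)n$, where $\kappa(T)\to0$ as $T\to\infty$. Choose $M$ and $T$ large and then $c$ small, so that $2\langle\xi,h\rangle\le\eta n/2$. ∎

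The next lemma concerns the unconstrained fit. It has to be uniform up to the unit circle, where $Q_\phi$ degenerates. We use the following bound (Warren, 1968; Pollack and Roy, 1993): $m\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(Cdm/p)^p$ sign patterns in $\{-,0,+\}^m$.

**Lemma 4.** *Put $h_n(\phi)=n^{-1}\min_{s\in\mathcal S_n}Q_\phi(\varepsilon-s)$ and $H_n(\phi)=Eh_n(\phi)$. Then $\sup_\Phi|h_n-H_n|\to_p0$. Moreover, for each $\chi\in\bar\Phi$,*
$$\lim_{r\downarrow0}\limsup_n\sup_{\phi\in\bar\Phi,\ |\phi-\chi|\le r}|H_n(\phi)-H_n(\chi)|=0.$$

*Proof.* Let $W_\phi$ be the matrix of $Q_\phi$, and let the columns of $X$ be a basis of $\mathcal S_n$. For $\phi\in\Phi$ we have $nh_n(\phi)=\varepsilon'M_\phi\varepsilon$, where
$$M_\phi=W_\phi-W_\phi X(X'W_\phi X)^{-1}X'W_\phi,\qquad0\preceq M_\phi\preceq4^pI.$$
By (1), the entries of $M_\phi$ are ratios of polynomials in $\phi$ of degree at most $2n+2$, with a common positive denominator.

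Compare each entry with each multiple of $n^{-2}$ in $[-4^p,4^p]$. This involves $O(n^4)$ polynomials, so the comparisons divide $\Phi$ into $O(n^{5p})$ classes. Within a class, the matrices differ by at most $1/n$ in operator norm. For a single $\phi$, the tail bound for Gaussian quadratic forms gives $P(|h_n-H_n|>\eta)\le2e^{-c(\eta)n}$. A union bound over one representative of each class proves the first assertion.

For the second, (1) shows that $W_\chi$ differs by rank at most $2p$ from the circulant matrix with eigenvalues $|\chi(e^{2\pi\mathrm il/n})|^2$. Given $\eta>0$, there is thus $c>0$ such that at most $\eta n$ eigenvalues of $W_\chi$ lie below $c$ for large $n$. Let $\mathcal S'$ be the intersection of $\mathcal S_n$ with the span of the remaining eigenvectors. It has codimension at most $\eta n$ in $\mathcal S_n$.

Replacing $\mathcal S_n$ by $\mathcal S'$ increases $nh_n(\phi)$ by $\|PW_\phi^{1/2}\varepsilon\|^2$, where $P$ is a nonrandom projection of rank at most $\eta n$. So $H_n(\phi)$ changes by at most $C\eta$. For small $r$ and $|\phi-\chi|\le r$, (P1) shows that the minimizer over $\mathcal S'$ satisfies
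$$(c/2)\|s\|^2\le Q_\phi(s)\le Q_\phi(\varepsilon)\le4^p\|\varepsilon\|^2 .$$
Hence the minima over $\mathcal S'$ at $\phi$ and at $\chi$ differ by at most $Cr(1+1/c)\|\varepsilon\|^2$. Let $r\downarrow0$ and then $\eta\downarrow0$. ∎

The last lemma shows that consistency implies efficiency.

**Lemma 5.** *Assume Condition 1. Let $N\subset\Phi$ be a compact neighborhood of $\theta$, and let $\mathcal K_n\subset\mathcal C_n$ be a closed, possibly random, set that contains $\mu^*$ w.h.p. If $(\hat\phi,\hat\mu)$ minimizes $L$ over $N\times\mathcal K_n$ and $\hat\phi\to_p\theta$, then it is efficient, and $D_{ij}(y-\hat\mu,y-\hat\mu)=D_{ij}(\varepsilon,\varepsilon)+o_p(\sqrt n)$.*

*Proof.* Put $h=\hat\mu-f$ and $h^*=\mu^*-f$. By (2), $Q_\phi(h)\ge c\|h\|^2$ on $N$. Expanding $Q_{\hat\phi}(\varepsilon-h)\le Q_{\hat\phi}(\varepsilon-h^*)$ and applying Lemma 2 gives
$$c\|h\|^2\le O_p(n^{1/6}\log n)(\|h\|+\|h^*\|+n^{1/6})+C\|h^*\|^2.$$
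Thus $\|h\|^2=o_p(\sqrt n)$, and Lemma 2 gives the assertion about $D_{ij}$.

W.h.p. $\hat\phi$ is interior to $N$. By (1) and (P5), its score equations are $\sum_j\hat\phi_jD_{ij}(y-\hat\mu,y-\hat\mu)=O_p(1)$ for $1\le i\le p$. Therefore $\sum_j\hat\phi_jD_{ij}(\varepsilon,\varepsilon)=o_p(\sqrt n)$. Up to negligible terms these are the Yule–Walker equations for the true errors, and the limit law follows. Finally, $\hat\sigma^2=G(\hat\phi)+o_p(1)\to_p\sigma^2$. ∎

### 3.2 The Threshold for Consistency

Define the singular set by
$$\Sigma=\begin{cases}\{\chi\in\bar\Phi:\chi(1)=0\}&\text{in the monotone case},\\ \{\chi\in\bar\Phi:\chi(1)=\chi'(1)=0\}&\text{in the convex case}.\end{cases}$$
For $\chi\in\Sigma$, put
$$v_n(\chi)=\begin{cases}n^{-1}E\min_{\mu\in\mathcal C_n}Q_\chi(\varepsilon-\mu)&\text{if $1$ is a simple root of $\chi$},\\ n^{-1}E\min_{s\in\mathcal S_n}Q_\chi(\varepsilon-s)&\text{if $1$ is a multiple root of $\chi$}.\end{cases}$$
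The shape constraint is absent from the second line. Let $v=\inf_{\chi\in\Sigma}\liminf_nv_n(\chi)$, with $v=\infty$ if $\Sigma$ is empty. This number depends on the cone and the error law, but not on $f$.

**Theorem 1.** *Assume Condition 1.*

*(a) If $v>\sigma^2$, the MLE is efficient.*

*(b) Suppose that $\limsup_nv_n(\chi)<\sigma^2$ for some $\chi\in\Sigma$, and assume Condition 2 if $p\ge2$. Then there are $c,c'>0$ such that, for every $\eta>0$, the following hold w.h.p. First, $\inf_{\Phi\times\mathcal C_n}L\le n\log\sigma^2-2cn$. Second, every $(\phi,\mu)\in\Phi\times\mathcal C_n$ with $L(\phi,\mu)\le n\log\sigma^2-cn$ satisfies*
$$\operatorname{dist}(\phi,\Sigma)<\eta,\qquad\max_t\mu_t-\min_t\mu_t\ge c'n.$$
*If the hypothesis on $v_n$ is weakened to $v<\sigma^2$, the same holds along a subsequence.*

In case (b) we say that the likelihood *collapses*. The conclusion covers approximate maximizers, so it does not require the maximum to be attained.

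*Proof.* Fix $\chi\in\Sigma$, and let $\mathcal K$ be the set in the definition of $v_n(\chi)$. The function $x\mapsto\min_{\mu\in\mathcal K}Q_\chi(x-\mu)^{1/2}$ is $2^p$-Lipschitz. By the Gaussian Poincaré inequality, its value at $\varepsilon$ has bounded variance. Also $Q_\chi(f)\le C\|\Delta f\|^2=O(1)$ by (P3). Hence
$$\min_{\mu\in\mathcal K}Q_\chi(y-\mu)=nv_n(\chi)+O_p(\sqrt n).\tag{5}$$

*Step 1: a local lower bound.* Put $F(\chi)=G(\chi)$ off $\Sigma$ and $F(\chi)=\liminf_nv_n(\chi)$ on $\Sigma$. We claim that for each $\chi\in\bar\Phi$ and $\eta>0$ there is a neighborhood $U$ of $\chi$ such that, w.h.p.,
$$\min_{\mu\in\mathcal C_n}Q_\phi(y-\mu)\ge n\{F(\chi)-\eta\}\quad\text{for all }\phi\in U\cap\Phi.\tag{6}$$
There are four cases.

*No root at 1.* The minimizer $\mu$ is a projection onto a cone, so $Q_\phi(\mu)\le Q_\phi(y)$. Lemma 1 gives $\|\mu\|\le C\|y\|=O_p(\sqrt n)$, uniformly near $\chi$. By Lemma 2,
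$$Q_\phi(y-\mu)\ge Q_\phi(\varepsilon)-O_p(n^{2/3}\log n)=nG(\phi)-o_p(n).$$

*A simple root at 1, convex case.* Near $\chi$ we can write $\phi=(1-\lambda z)\psi$, where $\lambda$ is real and near one, and the roots of $\psi$ stay away from one. By (P3), $Q_\phi(y-\mu)\ge\lambda Q_\psi(\Delta y-\Delta\mu)$. The cone $\Delta\mathcal C_n$ consists of monotone sequences, and $\Delta f$ is bounded and monotone. The preceding argument, applied to the differenced data, gives the lower bound $\lambda nG((1-z)\psi)-o_p(n)$.

*A simple root at 1, monotone case.* Factor $\phi$ in the same way, and write $\chi=(1-z)\psi^\circ$. The minimizer $\nu$ of $Q_\psi(\Delta y-\nu)$ over $\Delta\mathcal C_n$ is nonnegative, so $\|\nu\|\le C\|y\|$ by Lemma 1. By (P1) and (P3),
$$\min_{\mathcal C_n}Q_\phi(y-\mu)\ge\lambda\Big\{\min_{\mathcal C_n}Q_\chi(y-\mu)-C|\psi-\psi^\circ|\,\|y\|^2\Big\}.$$
Now apply (5).

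*A multiple root at 1.* Enlarge $\mathcal C_n$ to $\mathcal S_n$. Since $\mu^*\in\mathcal S_n$, the square root of the minimum is at least $\{nh_n(\phi)\}^{1/2}-2^p\|f-\mu^*\|$. Now apply Lemma 4.

*Step 2: proof of (a).* Here $F(\chi)>\sigma^2$ for every $\chi\ne\theta$. Let $N\subset\Phi$ be any compact neighborhood of $\theta$. Cover the closure of $\bar\Phi\setminus N$ by finitely many neighborhoods from Step 1. By (P5), w.h.p. $L\ge n\log(\sigma^2+c)$ outside $N$. On the other hand, $L(\theta,\mu^*)=n\log\sigma^2+o_p(n)$. So w.h.p. the minimum is attained and lies in $N$. Since $N$ is arbitrary, Lemma 5 applies.

*Step 3: approximation of a singular point.* For (b), we first find $\chi_n\in\bar\Phi$, $\mu_n\in\mathcal C_n$ and constants $b,c_1>0$ such that, w.h.p.,
$$Q_{\chi_n}(y-\mu_n)\le n(\sigma^2-c_1),\qquad\|y-\mu_n\|\le n^b.\tag{7}$$

Suppose that 1 is a simple root of $\chi$. Take $\chi_n=\chi$, and let $\mu_n$ be a minimizer in (5), shifted to start at zero. Lemma 1 and (P3) give $\|\Delta\mu_n\|\le C\|y\|$, and (7) follows.

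Suppose instead that $\chi=(1-z)^2\psi$. By Lemma 4 we may perturb $\psi$ so that its roots lie in the open unit disc. Let $s\in\mathcal S_n$ be a minimizer in (5). Then
$$c\|\Delta^2s\|^2\le Q_\chi(s)\le Q_\chi(y)\le4^p\|y\|^2.$$
After subtracting a linear sequence we may assume $s_1=s_2=0$, and so $\|s\|\le n^3$ w.h.p.

For small $\omega>0$, define
$$\begin{aligned}u^\omega_t&=t,& g_t&=\omega^{-1}\sin\omega t&&\text{in the monotone case},\\ u^\omega_t&=t^2-2\omega^{-2},& g_t&=-2\omega^{-2}\cos\omega t&&\text{in the convex case}.\end{aligned}$$
Taylor's theorem gives $\|u^\omega-g\|\le\omega^2n^5$. Put $\chi_\omega=(1-2z\cos\omega+z^2)\psi$. By (P4) and (P1),
$$Q_{\chi_\omega}(u^\omega)^{1/2}\le2^p\omega^2n^5.\tag{8}$$
By Condition 2, $\mu_n=s+n^{a+3}u^\omega$ belongs to $\mathcal C_n$. Since $|\chi_\omega-\chi|\le C\omega^2$,
$$Q_{\chi_\omega}(y-\mu_n)^{1/2}\le\{Q_\chi(y-s)+C\omega^2n^6\}^{1/2}+2^p\omega^2n^{a+8}.$$
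The choice $\omega=n^{-a-8}$ and $\chi_n=\chi_\omega$ gives (7).

*Step 4: proof of (b).* Put $\phi_n(z)=\chi_n((1-n^{-2b})z)$, which belongs to $\Phi$. By (P1), replacing $\chi_n$ by $\phi_n$ changes the quadratic form in (7) by $O(1)$. By (P5), $\log\det V_{\phi_n}=O(\log n)$. Hence, for some $c>0$, $\inf L\le n\log\sigma^2-2cn$ w.h.p.

On the compact set $\{\operatorname{dist}(\phi,\Sigma)\ge\eta\}$ we have $F=G\ge\sigma^2$. So (6) shows that $L>n\log\sigma^2-cn$ there, w.h.p. Lemma 3 gives the same inequality when $\mathrm{TV}(\mu)\le2c'n$, for small enough $c'$. The total variation of a monotone or convex sequence is at most twice its range, which proves the second assertion. If only $v<\sigma^2$, pass to a subsequence along which the hypothesis of (b) holds. ∎

### 3.3 Fixed-Knot Constrained Spline Regression

**Corollary 1.** *Assume Condition 1, and also Condition 2 in part (ii).*

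*(i) If $\dim\mathcal S_n=o(n)$, or if $p=1$ in the convex case, the MLE is efficient for every $\theta\in\Phi$.*

*(ii) Let $p\ge2$ and $\liminf\dim\mathcal S_n/n=\tau>0$. The likelihood collapses if $\theta(z)=(1-\rho z)^2$ with $\sqrt{1-\tau}<\rho<1$.*

*(iii) Let $p=1$ in the monotone case. Suppose that $\Delta\mathcal C_n$ contains $N_n$ orthonormal vectors, with $\liminf N_n/n=\tau>0$. The likelihood collapses if $\theta_1>1-\tau/2$.*

*(iv) Let $p=1$, and let $\mathcal C_n$ consist of the nondecreasing step sequences with $k$ prescribed possible jump positions, where $k/n\to\tau$. The MLE is efficient if $\theta_1<1-\tau$, and the likelihood collapses if $\theta_1>1-\tau$.*

*Proof.* (i) Fitting $\mathcal S_n$ reduces $EQ_\chi(\varepsilon)$ by at most $C\dim\mathcal S_n$. Hence $v\ge\min_\Sigma G>\sigma^2$. In the convex case with $p=1$, the set $\Sigma$ is empty.

(ii) By (3), $\operatorname{Cov}(\Delta^2\varepsilon)\preceq\rho^{-2}\sigma^2I$. The space $\Delta^2\mathcal S_n$ has codimension $n-\dim\mathcal S_n$ in $\mathbb R^{n-2}$. So $\limsup v_n((1-z)^2)\le\rho^{-2}\sigma^2(1-\tau)<\sigma^2$.

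(iii) Let $P$ project onto the span of the orthonormal vectors. Fitting their nonnegative combinations removes half of the variance in each direction. By (3),
$$nv_n(1-z)\le\operatorname{tr}\{(I-P/2)\operatorname{Cov}(\Delta\varepsilon)\}\le\theta_1^{-1}\sigma^2(n-N_n/2).$$

(iv) Here $\Delta\mathcal C_n$ is an orthant in $k$ coordinates, and $\operatorname{Var}(\Delta\varepsilon_t)=2\sigma^2/(1+\theta_1)$. Thus $v_n(1-z)\to\sigma^2(2-\tau)/(1+\theta_1)$. ∎

Now take the cones of Wang, Meyer and Opsomer (2013): nondecreasing splines of degree $d=2$, or convex splines of degree $d=3$, with $k$ knots. Suppose that each knot interval contains at least $d+1$ design points. Then $\dim\mathcal S_n=k+d-1$. Interpolation on each interval bounds the first two derivatives of a spline by $Cn^d\|s\|$, so Condition 2 holds.

Condition 1 holds, for example, if $f$ is Lipschitz and of the assumed shape, and the largest knot gap is $o(n^{-1/4})$. One may take for $\mu^*$ Schoenberg's shape-preserving approximation (de Boor, 2001).

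In the quadratic case, consider the splines whose derivatives are the hat functions at every third interior knot. Their increment vectors have disjoint supports, so $N_n\ge(k-2)/3$ in part (iii). If $k$ is not $o(n)$, part (ii) or (iii) applies along a subsequence. This proves the following.

**Corollary 2.** *For these spline cones, assume Condition 1 and exclude the convex case with $p=1$. The MLE is efficient for every $\theta\in\Phi$ if and only if $k=o(n)$.*

### 3.4 Unsmoothed Constrained Regression

For isotonic regression with AR(1) errors, the collapse can be described exactly, and the critical case can be settled.

**Theorem 2.** *Let $p=1$, let $f$ be bounded and nondecreasing, and let $\mathcal C_n$ be the cone of all nondecreasing sequences. The MLE exists w.h.p., and the following hold.*

*(a) If $\theta_1<0$, it is efficient.*

*(b) If $\theta_1>0$, then in probability*
$$n^2(1-\hat\phi_1)\to2\pi,\qquad\hat\sigma^2\to\frac{\sigma^2}{1+\theta_1},\qquad\frac{\hat\mu_n-\hat\mu_1}{n}\to\frac{\sigma}{\sqrt{\pi(1+\theta_1)}}.$$

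*(c) If $\theta_1=0$, there are events $E_n$ with $P(E_n)\to1/2$ such that the limits in (b) hold on $E_n$, while $\hat\phi_1=O_p(n^{-1/2})$ on the complement.*

*Proof.* Part (a) is Corollary 1(iv) with $\tau=1$. For the other parts, write $x_\pm=\max(\pm x,0)$ and put
$$Z_t=\Delta y_t,\qquad A=\sum(Z_t)_-^2,\qquad T=\sum(Z_t)_-,\qquad\gamma^2=\frac{2\sigma^2}{1+\theta_1}.$$
Since $\mathrm{TV}(f)$ is bounded, the ergodic theorem gives
$$A/n\to_p\gamma^2/2,\qquad T/n\to_p\gamma/\sqrt{2\pi},\qquad T^2/(nA)\to_p1/\pi .$$

Let $\delta=1-\phi_1\in(0,1)$ and $r=y-\mu$. Formula (1) can be rewritten as
$$Q_\phi(r)=(1-\delta)\|\Delta r\|^2+\delta^2\|r\|^2+\delta(1-\delta)(r_1^2+r_n^2).$$
The constraint on $\mu$ is $\Delta r_t\le Z_t$. The point of this set of increments nearest to zero is $x^\circ=-Z_-$. Put $w=\|\Delta r-x^\circ\|$. Then $\|\Delta r\|^2\ge A+w^2$ and $|r_n-r_1|\ge T-\sqrt n\,w$. Therefore
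$$Q_\phi(r)\ge(1-\delta)\{A+w^2+\tfrac\delta2(T-\sqrt n\,w)_+^2\}.\tag{9}$$

Let $q(\delta)=\min_\mu Q_\phi(y-\mu)$. Minimizing (9) over $w$ gives a lower bound for $q$. The choice $\Delta r=x^\circ$, $r_1=T/2$ gives an upper bound. Together,
$$(1-\delta)\Big\{A+\frac{\delta T^2}{2+n\delta}\Big\}\le q(\delta)\le A+\frac{\delta T^2}2+\frac{n\delta^2T^2}4.\tag{10}$$

Here $\log\det V_\phi=-\log\{\delta(2-\delta)\}$. With $\delta=x/n^2$, define
$$\Lambda_n(x)=\min_\mu L(\phi,\mu)-n\log(A/n)-2\log n.$$
By (10), uniformly on compact subsets of $(0,\infty)$,
$$\Lambda_n(x)\to_p\frac{x}{2\pi}-\log(2x),$$
and this limit has its unique minimum at $x=2\pi$.

W.h.p. $T^2/A\ge n/4$. The lower bound in (10) then gives $\Lambda_n(x)\ge x/48-\log(2x)$ for $\delta\le1/n$ and large $n$. It also gives $\Lambda_n\ge0.06n-2\log n$ for $1/n\le\delta\le0.01$. Hence w.h.p. the minimum of $L$ over $0<\delta\le0.01$ is attained. The minimizer satisfies $n^2\delta\to_p2\pi$, and the minimum value is
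$$L_1=n\log(A/n)+O_p(\log n).$$

At this minimizer, (10) gives $q=A+O_p(1)$, and then (9) gives $w=O_p(1)$. Thus $q/n\to_p\gamma^2/2$ and $\mu_n-\mu_1=\sum(Z_t)_++O_p(\sqrt n)$. So this minimizer has all three limits in (b).

Let $L_2$ be the infimum of $L$ over $-1<\phi_1\le0.99$. By (6), $L_2\ge n\log\sigma^2-o_p(n)$. If $\theta_1>0$, then $\gamma^2/2<\sigma^2$. So $L_1<L_2$ w.h.p., which proves (b).

Now let $\theta_1=0$. By (6) and Lemma 5, w.h.p. $L_2$ is attained, its minimizer has $\phi_1=O_p(n^{-1/2})$, and
$$L_2=n\log(\|\varepsilon\|^2/n)+o_p(\sqrt n).$$
Removing $f$ changes $A$ by at most $2\,\mathrm{TV}(f)\max_t|\Delta\varepsilon_t|+\mathrm{TV}(f)^2$. Using $x_-^2=(x^2-x|x|)/2$, we obtain
$$A-\|\varepsilon\|^2=-\sum_t\big(\varepsilon_t\varepsilon_{t-1}+\tfrac12\Delta\varepsilon_t|\Delta\varepsilon_t|\big)+O_p(\sqrt{\log n}).$$
The summands are centered, stationary and 1-dependent. The first term is even under $\varepsilon\mapsto-\varepsilon$ and the second is odd, so their sums are uncorrelated. The long-run variance is therefore at least $\sigma^4$. By the central limit theorem, $(L_1-L_2)/\sqrt n$ has a centered nondegenerate normal limit. Take $E_n=\{L_1<L_2\}$. ∎

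With a second autoregressive coefficient, the failure does not depend on the data.

**Theorem 3.** *Let $p\ge2$ and $n\ge17$, and let $\mathcal C_n$ be the cone of all nondecreasing sequences or of all convex sequences. Then $\inf L=-\infty$ for every $y\in\mathbb R^n$.*

*Proof.* Fix $n$ and $y$. Choose $K$, not depending on $\omega$, such that $\mu=y+Ku^\omega\in\mathcal C_n$. Let $\phi(z)=1-2\rho z\cos\omega+\rho^2z^2$ with $\rho=1-\omega^8$. Since $\|u^\omega\|^2=O(\omega^{-4})$ as $\omega\downarrow0$, (8) and (P1) give $Q_\phi(y-\mu)=O(\omega^4)$. By (P5), $\log\det V_\phi\le64\log(1/\omega)$. Thus
$$L\le C-(4n-64)\log(1/\omega)\to-\infty.\qquad∎$$

**Remark 1.** Conditioning on the first observation does not help. For any $0<\phi_1<1$ and large $K$, the sequence $\mu_t=y_t-K\phi_1^t$ is nondecreasing. The filter $1-\phi_1B$ annihilates $y-\mu$, so the conditional sum of squares is zero.

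### 3.5 Constrained Regression with Bounded Range

Ordinary isotonic regression never leaves the range of the data. Theorem 1(b) shows that the joint fit can lose this property, which suggests imposing it. A bound on the range is a known way to regularize isotonic regression with independent errors; see Chen, Lin and Sen (2020).

**Theorem 4.** *Assume Condition 1. Let $b_n$ be possibly random, with $b_n\to_p\infty$ and $b_n/n\to_p0$. The minimizer of $L$ over*
$$\Phi\times\{\mu\in\mathcal C_n:\ \max_t\mu_t-\min_t\mu_t\le b_n\}$$
*is efficient for every fixed $p$ and every $\theta\in\Phi$. In particular, one may take $b_n=\max_ty_t-\min_ty_t$.*

*Proof.* Every feasible $\mu$ has $\mathrm{TV}(\mu)\le2b_n=o_p(n)$. By Lemma 3, w.h.p. $L\ge n\log(\sigma^2+c)$ outside any given neighborhood of $\theta$. The vector $\mu^*$ is feasible w.h.p., and $L(\theta,\mu^*)=n\log\sigma^2+o_p(n)$. So the minimizer exists w.h.p. and is consistent, and Lemma 5 applies. The range of the data diverges in probability and is $O_p(\sqrt{\log n})$. ∎

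**Remark 2.** The bound $b_n=o_p(n)$ cannot be relaxed to $b_n=cn$ for any $c>0$. In the setting of Theorem 2 with $\theta_1\ge0$, take $\Delta\mu=\kappa Z_+$. This is feasible w.h.p. for a small $\kappa\in(0,1)$ depending only on $c/\sigma$. Then
$$\|\Delta(y-\mu)\|^2/n\to_p\gamma^2(1-\kappa+\kappa^2/2),$$
which is less than $\sigma^2$ when $\theta_1$ is near one. Step 4 of the proof of Theorem 1 then gives collapse.

## 4 Conclusion

Under the conditions above, a shape constraint makes joint maximum likelihood efficient with any $o(n)$ number of knots that approximates the trend well enough. Except for convex fits with AR(1) errors, it does not protect the likelihood at all stationary parameters once the number of knots is proportional to $n$. The failure comes from trends of very large range paired with a root near one. A bound on the range removes it.

These results concern global maximization of the unpenalized exact Gaussian likelihood. They do not show that the Yule–Walker iteration of Wang, Meyer and Opsomer (2013), which starts from an ordinary least squares fit, is inconsistent. They show that replacing that iteration by full likelihood maximization can be harmful, and that the MLE need not supply the well-conditioned working correlation that their theory assumes. Roughness penalties and growing autoregressive orders are not treated here. The critical case $v=\sigma^2$ is settled only in the setting of Theorem 2.

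## References

Anevski, D. and O. Hössjer (2006). A general asymptotic scheme for inference under order restrictions. *Annals of Statistics 34*, 1874–1930.

Beach, C. M. and J. G. MacKinnon (1978). A maximum likelihood procedure for regression with autocorrelated errors. *Econometrica 46*, 51–58.

Box, G. E. P. and G. M. Jenkins (1976). *Time Series Analysis: Forecasting and Control* (revised ed.). Holden-Day.

Chen, X., Q. Lin, and B. Sen (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *Journal of the American Statistical Association 115*, 173–186.

de Boor, C. (2001). *A Practical Guide to Splines* (revised ed.). Springer.

Hall, P. and I. Van Keilegom (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *Journal of the Royal Statistical Society, Series B 65*, 443–456.

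Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *Journal of Statistical Planning and Inference 107*, 343–351.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics 28*, 1083–1104.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Poincaré, H. (1883). Sur les équations algébriques. *Comptes Rendus de l'Académie des Sciences 97*, 1418–1419.

Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I 316*, 573–577.

Shao, Q. and L. Yang (2011). Autoregressive coefficient estimation in nonparametric analysis. *Journal of Time Series Analysis 32*, 587–597.

Shao, Q. and L. Yang (2017). Oracally efficient estimation and consistent model selection for auto-regressive moving average time series with trend. *Journal of the Royal Statistical Society, Series B 79*, 507–524.

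Truong, Y. K. (1991). Nonparametric curve estimation with time series errors. *Journal of Statistical Planning and Inference 28*, 167–183.

Wang, H., M. C. Meyer, and J. D. Opsomer (2013). Constrained spline regression in the presence of correlated errors. Manuscript, Department of Statistics, Colorado State University.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society 133*, 167–178.

Zhao, O. and M. Woodroofe (2012). Estimating a monotone trend. *Statistica Sinica 22*, 359–378.
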